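# The Robust Self-Supervised Penalty Has Only Polynomially Many Valleys

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Self-Supervised (RSS) training, due to Saberi et al. (2024), exploits out-of-domain unlabeled data through a penalty on hyperplanes that cross crowded regions. Its analysis assumes a mixture of two Gaussians. We ask how many alternatives this penalty can leave for the labels to decide among when no parametric model is assumed. Say that a local minimum has depth $\Delta$ if one must climb more than $\Delta$ before reaching a lower point. We prove that for every sub-Gaussian distribution on $\mathbb R^d$, the penalty has at most $d^{O(1)}$ valleys of any fixed depth. The same holds for arbitrary mixtures of distributions with bounded means and Poincaré constants. Polynomial growth does occur, and under isotropy alone there can be $2^{d/4}$ valleys. Consequently, $m$ labeled and $O(d)$ unlabeled samples select the best valley at the optimal rate $\sqrt{\log d/m}$, even under an arbitrary Wasserstein shift of small constant size. The proof has two ingredients: 1) every sufficiently large set of directions carries a spread-out measure satisfying a Poincaré inequality for quadratic polynomials, and 2) such measures obey a dimension-free central limit theorem against every sub-Gaussian vector.

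## 1 Introduction

Many semi-supervised methods rest on the belief that a good decision boundary avoids dense regions. The unlabeled data propose boundaries with this property, and the labeled data choose among them. The number of labels needed therefore depends on how many different proposals there are.

Saberi et al. (2024) obtain such a method from distributionally robust optimization. For a linear classifier $\theta$, their RSS penalty is the average of $(1-\gamma'\langle\theta,X\rangle^2)_+$ over unlabeled samples, which may come from a shifted distribution. For an isotropic mixture of two Gaussians, its population version has two valleys, around the two signs of the mean direction. Their generalization bound comes from confining $\theta$ to these two places.

In general, a Lipschitz function on the sphere can have exponentially many deep valleys. Choosing among them could then take $\Omega(d)$ labels, as in supervised learning. This raises our question: *how many valleys can the RSS penalty have?* We show that standard concentration assumptions already force the answer to be polynomial in $d$.

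Section 1.1 reviews related work, Section 1.2 lists the contributions, and Section 1.3 fixes notation. Sections 2 and 3 describe the problem and the estimator. Section 4 states the guarantees, Section 5 gives lower bounds, and Section 6 concludes. All proofs are in the appendices.

### 1.1 Prior works

The value of unlabeled data is well understood for two Gaussians (Carmon et al., 2019; Lelarge & Miolane, 2019; Ţifrea et al., 2023), and has also been studied under a shift (Deng et al., 2021; Saberi et al., 2024). Frei et al. (2022) treat two-component mixtures with rotationally symmetric noise. These models have one distinguished direction by construction. Rigollet (2007) gives a nonparametric theory based on estimating density level sets.

Balcan & Blum (2010) bound the label complexity through the size of the set of hypotheses compatible with the unlabeled distribution. This size must then be estimated for the distribution at hand. Ben-David et al. (2009) prove consistency for estimating a unique lowest-density hyperplane, and Pavlidis et al. (2016) search for such hyperplanes by projection pursuit. We know of no earlier bound on the number of deep local minima of such a criterion for general sub-Gaussian data, other than the volumetric bound $e^{O(d)}$.

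Our central limit theorems descend from those of Sudakov (1978) and Diaconis & Freedman (1984) for a uniformly random direction. Bobkov et al. (2020) sharpen these under a Poincaré inequality, and Jiang et al. (2020) allow a log-concave random direction. Here the direction must be drawn from an arbitrary prescribed set of polynomial size.

Several proof ideas have precedents. Reweighting a measure at small entropy cost to control its covariance appears in Barak et al. (2017) and Eldan (2020). We control quadratic polynomials as well, by using the von Neumann entropy as a potential. Adding large Gaussian noise to reduce entropy is adapted from the covering argument of Latała (2006). We also use the information inequality of Russo & Zou (2016), the quadratic moment bound of Hsu et al. (2012), and the classical methods of Lindeberg and Stein.

### 1.2 Main contributions

(i) Theorem 4.1 shows that among sufficiently many directions, polynomially many in $d$, two can be joined by a path along which the law of the projected data barely changes. Theorem 4.2 deduces the bound on the number of valleys. Neither result assumes isotropy, a margin, or a bounded number of clusters.

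(ii) Theorem 4.3 turns this into a generalization bound whose labeled term is $O(\sqrt{\log d/m})$. Theorem 4.5 extends the robust bound of Saberi et al. (2024, Theorem 4.1) beyond Gaussian mixtures, under a growth condition on the penalty. In both, the unlabeled distribution is arbitrary within a Wasserstein ball.

(iii) Theorem 5.1 shows that polynomial growth and the rate $\sqrt{\log d/m}$ cannot be improved, and that bounded covariance cannot replace concentration.

### 1.3 Notation and definitions

Throughout, $d\ge2$, and $C,c>0$ are absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\Theta$ for the unit sphere of $\mathbb R^d$. The characteristic function of $Z$ is $\varphi_Z(u)=\mathbb Ee^{i\langle u,Z\rangle}$. For real random variables and a scale $\sigma>0$, put

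$$
\mathsf D_\sigma(U,V)=\int_{\mathbb R}\frac{|\varphi_U(\omega/\sigma)-\varphi_V(\omega/\sigma)|}{1+\omega^2}\,d\omega .
$$

This distance metrizes convergence in distribution. A vector $Z$ has *Poincaré constant* at most $\sigma^2$ if $\operatorname{Var}f(Z)\le\sigma^2\mathbb E|\nabla f(Z)|^2$ for all smooth $f$.

**Definition 1.1 (Data classes).**

- $X\in\mathcal{SG}(\sigma)$ if $\mathbb Ee^{\langle u,X\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$.
- $X\in\mathcal{PM}(\sigma)$ if there is a latent variable $J$ such that, given $J$, the vector $X$ has Poincaré constant at most $\sigma^2$, and $\mathbb E\,|\mathbb E[X\mid J]|^2\le\sigma^2$.

Both classes contain $\frac12\mathcal N(\mu,\Sigma)+\frac12\mathcal N(-\mu,\Sigma)$, with $\sigma^2=|\mu|^2+\lambda_{\max}(\Sigma)$. In either class $\mathbb EXX^\top\preceq2\sigma^2I$, and the difference of two independent copies lies in the same class with parameter $2\sigma$.

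**Definition 1.2 (Valleys).** Let $G:\Theta\to\mathbb R$ be continuous and let $\Delta>0$. For $\theta^*\in\Theta$, let $V$ be the connected component of $\{G\le G(\theta^*)+\Delta\}$ containing $\theta^*$. If $\theta^*$ minimizes $G$ on $V$, we call $V$ a *$\Delta$-valley* and $\theta^*$ a *floor* of $V$.

This is the usual notion of a persistent local minimum (Edelsbrunner et al., 2002). Distinct $\Delta$-valleys are disjoint. Indeed, if two meet, the one with the lower floor is contained in the other. Their floors then have equal values, so the valleys coincide.

## 2 Problem definition

Let $P_0$ be a distribution on $\mathbb R^d\times\{\pm1\}$ whose feature marginal $P_{0,X}$ lies in $\mathcal{SG}(\sigma)$ or $\mathcal{PM}(\sigma)$. Let $P_1$ be any distribution on $\mathbb R^d$ at $1$-Wasserstein distance at most $\alpha$ from $P_{0,X}$. We observe independent samples

$$
S_0=\{(X_i,y_i)\}_{i=1}^m\sim P_0^m,\qquad S_1=\{X_j'\}_{j=1}^n\sim P_1^n .
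$$

For the classifier $\operatorname{sign}\langle\theta,\cdot\rangle$ with $\theta\in\Theta$, the labeled and self-labeled robust losses of Saberi et al. (2024, Appendix B) are $\phi_\gamma(x,y;\theta)$ and $\psi(\langle\theta,x\rangle)$, where

$$
\phi_\gamma(x,y;\theta)=\min\{1,(1-\gamma y\langle\theta,x\rangle)_+\},\qquad \psi(t)=(1-\gamma't^2)_+ .
$$

The population and empirical RSS penalties are

$$
F(\theta)=\mathbb E_{P_0}\psi(\langle\theta,X\rangle),\qquad \hat F(\theta)=\frac1n\sum_{j=1}^n\psi(\langle\theta,X_j'\rangle).
$$

Write $R$ and $\hat R$ for the true and empirical risks under any loss with values in $[0,1]$, such as the zero-one loss. Write $R_\gamma$ and $\hat R_\gamma$ when the loss is $\phi_\gamma$.

For $\delta\in(0,1)$ and a sufficiently large $C$, set

$$
\eta=2\sqrt{\gamma'}\,\alpha+C\sqrt{\frac{d+\log(2/\delta)}{n}} .
$$

If the shift $\alpha$ is measured in total variation instead, all results hold with the first term replaced by $\alpha$.

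Our cluster assumption is that some valley of $F$ has a good classifier at its floor. This need not be the lowest valley. The goals are to count the valleys and to compete with the best one.

## 3 Proposed method: RSS with valley selection

**Definition 3.1 (Valley selection).** Given $\Delta\in(0,1]$, use $S_1$ alone to choose one floor from each $(\Delta/2)$-valley of $\hat F$. Call the resulting list $\mathcal L$, and output

$$
\hat\theta^{\rm VS}\in\arg\min_{\theta\in\mathcal L}\hat R(\theta).
$$

This estimator does not need to know $\sigma$ or $\alpha$. We also consider RSS training in the constrained form used in the proofs of Saberi et al., with the following constraint level:

$$
\hat\theta^{\rm RSS}\in\arg\min\{\hat R_\gamma(\theta):\ \hat F(\theta)\le\min\hat F+2\eta\}.
$$

Both procedures involve nonconvex optimization. Our guarantees are statistical, and we make no claim of polynomial running time.

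## 4 Theoretical guarantees and generalization bounds

For $x\ge1$, define

$$
\beta(x)=\begin{cases}\exp(Cx^{24})&\text{for the class }\mathcal{SG},\\ Cx^{12}&\text{for the class }\mathcal{PM}.\end{cases}
$$

The function $\beta$ does not depend on $d$. We have not optimized its exponents.

**Theorem 4.1 (Paths of nearly constant law).** *Let $X\in\mathcal{SG}(\sigma)$ or $X\in\mathcal{PM}(\sigma)$, and let $\varepsilon\in(0,1]$. Every set of more than $d^{\beta(1/\varepsilon)}$ unit vectors contains two distinct points $\theta,\theta'$ joined by a continuous path $(\theta_s)$ in $\Theta$ with*

$$
\sup_s\mathsf D_\sigma\big(\langle\theta_s,X\rangle,\langle\theta,X\rangle\big)\le\varepsilon .
$$

The statement concerns the whole law of the projection, so it also applies to other projection pursuit criteria. For the RSS penalty, fix $\Delta\in(0,1]$ and put

$$
\Lambda=\max\{1,\sigma\sqrt{\gamma'}\}/\Delta .
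$$

**Theorem 4.2 (Polynomially many valleys).** *In the setting of Section 2, $F$ has at most $d^{\beta(\Lambda)}$ $\Delta$-valleys. The same bound holds for every continuous $G$ with $\|G-F\|_\infty\le\Delta/4$.*

The second assertion lets us use out-of-domain samples, although neither $P_1$ nor the empirical distribution is assumed to concentrate.

**Theorem 4.3 (Generalization of valley selection).** *Suppose $\eta\le\Delta/8$. With probability at least $1-\delta$, for every $\Delta$-valley $V$ of $F$ with floor $\theta^*$,*

$$
R(\hat\theta^{\rm VS})\le\sup_{\theta\in V:\ F(\theta)\le F(\theta^*)+2\eta}R(\theta)+C\sqrt{\frac{\beta(\Lambda)\log d+\log(2/\delta)}{m}} .
$$

The first term reflects how precisely the unlabeled data locate the floor. It becomes explicit when the valley is curved.

**Corollary 4.4.** *If in addition $F(\theta)\ge F(\theta^*)+\tau|\theta-\theta^*|^2$ on $V$ for some $\tau>0$, then valley selection with the loss $\phi_\gamma$ satisfies, with the same probability,*

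$$
R_\gamma(\hat\theta^{\rm VS})\le R_\gamma(\theta^*)+2\gamma\sigma\sqrt{\eta/\tau}+C\sqrt{\frac{\beta(\Lambda)\log d+\log(2/\delta)}{m}} .
$$

With the other parameters and the target accuracy fixed, it therefore suffices to have

$$
m=O(\log d),\qquad n=O(d),\qquad \alpha\ \text{below a constant independent of } d .
$$

For comparison, Corollary 4.3 of Saberi et al. removes the dimension from the label complexity for two Gaussians when $n\gtrsim d^3$ and $\alpha\lesssim1/d$. Without unlabeled data, even that model requires $\Omega(d)$ labels at fixed separation (see Ţifrea et al., 2023).

The count also controls the original estimator.

**Theorem 4.5 (RSS without the Gaussian model).** *Suppose that a set $\mathcal V$, formed by taking at most one point from each $\Delta$-valley of $F$, satisfies $F(\theta)-\min F\ge\tau\operatorname{dist}(\theta,\mathcal V)^2$ on $\Theta$. With probability at least $1-\delta$, every minimizer $\theta^*$ of $F$ satisfies*

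$$
R_\gamma(\hat\theta^{\rm RSS})\le R_\gamma(\theta^*)+C\gamma\sigma\sqrt{\frac{d\,\eta}{m\tau}}+C\sqrt{\frac{\beta(\Lambda)\log d+\log(2/\delta)}{m}} .
$$

The middle term has the form $\gamma\sqrt{(d/m)(\alpha+\sqrt{d/n})}$ found by Saberi et al. Their isotropic model satisfies the hypothesis with $\mathcal V=\{\pm\mu/|\mu|\}$ and with $\Delta,\tau$ independent of $d$. This is because there $F(\theta)=f(\langle\theta,\mu\rangle)$ for an even function $f$ with $f'<0$ on $(0,\infty)$.

## 5 Lower bounds

**Theorem 5.1.** *Let $\gamma'=1$.*

*(a) For every $k$ dividing $d$, some distribution in $\mathcal{SG}(\sqrt k)\cap\mathcal{PM}(Ck^{5/2})$ has at least $(2d/k)^k$ $\Delta$-valleys, with $\Delta=1/(72k)$.*

*(b) Take $k=1$ in (a), and let $d\ge16$. For every learner that knows this marginal and receives $m$ labeled samples, there are a labeling distribution and a $\Delta$-valley $V$ with the following property. With probability at least $1/2$, the learner's zero-one risk exceeds that of every floor of $V$ by at least $c\min\{1,\sqrt{\log d/m}\}$.*

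*(c) For all large $d$ divisible by $4$, some centered distribution with identity covariance has at least $2^{d/4}$ $\Delta$-valleys, with $\Delta=c$.*

By (a), the best exponent in Theorem 4.2 is at least of order $\Lambda^{2/3}$ for $\mathcal{SG}$ and $\Lambda^{2/7}$ for $\mathcal{PM}$. For Poincaré mixtures, it is thus bounded above and below by powers of $\Lambda$. Part (b) matches the dependence of Theorem 4.3 on $d$ and $m$, even with unlimited in-domain unlabeled data.

## 6 Conclusion

On sub-Gaussian data and on Poincaré mixtures, the RSS penalty has only polynomially many valleys of fixed depth. The bound survives small arbitrary shifts of the unlabeled distribution. In the worst case, $\Theta(\log d)$ labels are necessary and sufficient to choose among the valleys.

Two questions remain open here: whether the exponent for sub-Gaussian data can be made polynomial in $\Lambda$, and whether the valleys can be listed efficiently.

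## A Auxiliary definitions

**Definition A.1 (Regular vectors).** A centered, finitely supported random vector $v$ is *$\rho$-regular* if

$$
\operatorname{Var}q(v)\le\rho\,\mathbb E|\nabla q(v)|^2
$$

for every polynomial $q$ of degree at most two. We write $A=\mathbb Evv^\top$, and call $v$ *normalized* if $|v|\le2$ and $\operatorname{tr}A\le1$.

Taking $q$ linear gives $A\preceq\rho I$. The image of $v$ under a linear map of norm $L$ is $L^2\rho$-regular.

Use coordinates in an eigenbasis of the range of $A$, with eigenvalues $a_1\ge a_2\ge\dots>0$. For a complex function $h(v)$, put $M(h)=\mathbb E[h\,(vv^\top-A)]$. Then

$$
\sum_j\frac{|\mathbb E[hv_j]|^2}{a_j}\le\mathbb E|h|^2,\qquad
\sum_{j,l}\frac{|M_{jl}(h)|^2}{a_j+a_l}\le2\rho\,\mathbb E|h|^2. \tag{1}
$$

The first bound is Bessel's inequality. For the second, it suffices to treat real $h$. Let $Q$ be the left side and $B_{jl}=M_{jl}(h)/(a_j+a_l)$. Then $Q=\operatorname{Cov}(h,v^\top Bv)$ and $\operatorname{Var}(v^\top Bv)\le4\rho\operatorname{tr}(AB^2)=2\rho Q$. Cauchy–Schwarz gives the claim.

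## B Proof of theorems

### Proof of Theorem 4.1

Rescale so that $\sigma=1$. Then $\varphi_X$ is $\sqrt2$-Lipschitz. Fix $\rho\in(0,1/100)$ and a finite set $\mathcal T\subset\Theta$ with $|\mathcal T|>2(e^2d)^{1/\rho}$.

Draw $\theta=w+v$ and $\theta'=w+v'$ independently from the measure of Auxiliary Lemma 1, whose mean is $w$. Then $\mathbb P(\theta=\theta')<1/2$, and $v$ is normalized and $\rho$-regular. Define

$$
u_s=w+v\cos s+v'\sin s,\qquad 0\le s\le\pi/2 .
$$

*Step 1: one point of the path.* Set $(q,L)=(4,\log^{1/24}(1/\rho))$ for $\mathcal{SG}$ and $(q,L)=(6,\rho^{-1/12})$ for $\mathcal{PM}$. Fix $\omega\in\mathbb R$ and put

$$
r=\frac{1+|\omega|}{L},\qquad \mathcal E=\frac{r^q}{1+|\omega|}\ \ge\ (1+|\omega|)^2\sqrt\rho .
$$

Let $X'$ be an independent copy of $X$. Auxiliary Lemmas 3 and 5 give

$$
\mathbb E\big|\varphi_v(Z)-e^{-Z^\top AZ/2}\big|\le C\mathcal E
$$

for $Z=\omega'X$ and for $Z=\omega'(X-X')$, whenever $|\omega'|\le|\omega|$.

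Let $\Xi(x)=e^{i\omega\langle w,x\rangle-\omega^2x^\top Ax/2}$ and $\chi(\omega)=\mathbb E\,\Xi(X)$. Since

$$
\mathbb E_{v,v'}e^{i\omega\langle u_s,x\rangle}=e^{i\omega\langle w,x\rangle}\varphi_v(\omega x\cos s)\,\varphi_v(\omega x\sin s),
$$

we obtain

$$
\mathbb E\varphi_X(\omega u_s)=\chi(\omega)+O(\mathcal E),\qquad
\mathbb E|\varphi_X(\omega u_s)|^2=\mathbb E\,\Xi(X-X')+O(\mathcal E).
$$

Moreover, $|\Xi(X-X')-\Xi(X)\overline{\Xi(X')}|\le\omega^2|X^\top AX'|$ and $\mathbb E(X^\top AX')^2\le4\operatorname{tr}A^2\le4\rho$. Hence $\mathbb E\,\Xi(X-X')=|\chi(\omega)|^2+O(\mathcal E)$, and

$$
\mathbb E|\varphi_X(\omega u_s)-\chi(\omega)|^2\le C\mathcal E . \tag{2}
$$

Note that $\chi$ does not depend on $s$.

*Step 2: the whole path.* Suppose $r\le1$. The map $s\mapsto\varphi_X(\omega u_s)$ is $C|\omega|$-Lipschitz. Apply (2) on an evenly spaced grid of $N=\lceil(1+|\omega|)r^{-q/3}\rceil$ points. This gives

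$$
\mathbb E\sup_s|\varphi_X(\omega u_s)-\chi(\omega)|\le C\sqrt{N\mathcal E}+C|\omega|/N\le Cr^{q/3}. \tag{3}
$$

*Step 3: returning to the sphere.* Since $|w+v|=|w+v'|=1$,

$$
|u_s|^2-1=2(\cos s-\cos^2s)\langle w,v\rangle+2(\sin s-\sin^2s)\langle w,v'\rangle+\sin(2s)\langle v,v'\rangle .
$$

Each of the three inner products has second moment at most $\rho$. So $\zeta=\sup_s\big||u_s|^2-1\big|$ has mean at most $2\sqrt\rho$.

On the event $\{\zeta<1\}$, the path $\theta_s=u_s/|u_s|$ joins $\theta$ to $\theta'$, and $|\theta_s-u_s|\le\zeta$. Replacing $u_s$ by $\theta_s$ on this event adds at most $C|\omega|\sqrt\rho\le Cr^{q/3}$ to (3). For $r>1$ we use the trivial bound $2$. Since $q/3>1$,

$$
\mathbb E\Big[\mathbf 1_{\zeta<1}\sup_s\mathsf D_1\big(\langle\theta_s,X\rangle,\langle\theta,X\rangle\big)\Big]
\le C\int\frac{\min\{1,r^{q/3}\}}{1+\omega^2}\,d\omega\le\frac CL .
$$

Choose $\rho$ so that $L$ is a large constant multiple of $1/\varepsilon$. By Markov's inequality, with probability greater than $1/2$ the path exists and satisfies the required bound. With positive probability its endpoints are also distinct. Finally, $2(e^2d)^{1/\rho}\le d^{C/\rho}\le d^{\beta(1/\varepsilon)}$. ∎

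### Proof of Theorem 4.2

Increase $\sigma$ if necessary so that $\sigma\sqrt{\gamma'}\ge1$, and then rescale to $\sigma=1$. We have $\|\psi\|_{L^1}=4/(3\sqrt{\gamma'})$, and the measure $\psi''$ has total variation $8\sqrt{\gamma'}$. The Fourier transform therefore satisfies $(1+\omega^2)|\hat\psi(\omega)|\le10\sqrt{\gamma'}$. By Fourier inversion,

$$
|F(\theta)-F(\tilde\theta)|\le2\sqrt{\gamma'}\,\mathsf D_1\big(\langle\theta,X\rangle,\langle\tilde\theta,X\rangle\big).
$$

Choose one floor from each $\Delta$-valley of $G$. If there are more than $d^{\beta(4\Lambda)}$, Theorem 4.1 joins two of them, $\theta$ and $\theta'$, by a path on which $|F-F(\theta)|\le\Delta/2$. On this path $G\le G(\theta)+\Delta$. So $\theta'$ lies in the valley of $\theta$, contradicting disjointness. The factor $4$ is absorbed into the constant in $\beta$. ∎

### Proof of Theorem 4.3 and Corollary 4.4

The function $\psi$ is $2\sqrt{\gamma'}$-Lipschitz, so the shift changes the population penalty by at most $2\sqrt{\gamma'}\alpha$. Also $\psi(t)=\int_0^1\mathbf 1\{\gamma't^2\le r\}\,dr$, and slabs have VC dimension $O(d)$. By the VC inequality,

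$$
\|\hat F-F\|_\infty\le\eta \tag{4}
$$

with probability at least $1-\delta/2$. Assume this event. Theorem 4.2 at depth $\Delta/2$ gives $|\mathcal L|\le d^{\beta(2\Lambda)}$.

Let $V$ be a $\Delta$-valley of $F$ with floor $\theta^*$, and let $\tilde\theta$ minimize $\hat F$ on the compact set $V$. Let $\hat V$ be the component of $\{\hat F\le\hat F(\tilde\theta)+\Delta/2\}$ containing $\tilde\theta$. On $\hat V$,

$$
F\le\hat F(\theta^*)+\Delta/2+\eta\le F(\theta^*)+\Delta .
$$

Thus $\hat V\subseteq V$, and so $\hat V$ is a $(\Delta/2)$-valley of $\hat F$. Each of its floors lies in $V$ and satisfies $F\le F(\theta^*)+2\eta$. One of these floors belongs to $\mathcal L$.

The list $\mathcal L$ is independent of $S_0$. Hoeffding's inequality and a union bound over $\mathcal L$ now prove the theorem.

For the corollary, the supremum ranges over points within distance $\sqrt{2\eta/\tau}$ of $\theta^*$, and $R_\gamma$ is $\sqrt2\gamma\sigma$-Lipschitz. ∎

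### Proof of Theorem 4.5

On the event (4), the constraint set contains every minimizer of $F$ and is contained in $\{F\le\min F+4\eta\}$. It is therefore covered by the balls of radius $r=2\sqrt{\eta/\tau}$ centered at the points of $\mathcal V$.

On each ball, symmetrization, contraction and McDiarmid's inequality give

$$
\sup|\hat R_\gamma-R_\gamma|\le C\gamma r\sqrt{\mathbb E|X|^2/m}+C\sqrt{\log(4|\mathcal V|/\delta)/m}
$$

with probability at least $1-\delta/(2|\mathcal V|)$. Take a union bound, and use $\mathbb E|X|^2\le2\sigma^2d$ and $|\mathcal V|\le d^{\beta(\Lambda)}$. ∎

### Proof of Theorem 5.1

*(a)* Split the coordinates into $k$ equal blocks, and let $J$ be a uniformly random block. Put $s=c_0/k^2$, for a small absolute constant $c_0$. For independent standard Gaussians $g_i$, let $Z_i$ be $g_i/s$ clipped to $[-1,1]$, and let $\xi_i=\operatorname{sign}g_i$. Define

$$
X_i=\sqrt k\,Z_i\mathbf 1_{i\in J},\qquad X_i^0=\sqrt k\,\xi_i\mathbf 1_{i\in J}.
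$$

Hoeffding's lemma gives $X\in\mathcal{SG}(\sqrt k)$, and the Gaussian Poincaré inequality gives $X\in\mathcal{PM}(\sqrt k/s)$. Let $F^0$ be the penalty of $X^0$. Since $\mathbb E\langle\theta,X-X^0\rangle^2\le s$, we have $\|F-F^0\|_\infty\le2\sqrt s$.

The variable $T=\langle\theta,X^0\rangle$ has $\mathbb ET^2=1$, so $F^0(\theta)=\frac12\mathbb E|1-T^2|$. Bonami's inequality says that $\|f\|_4\le3\|f\|_2$ for polynomials of degree at most two in independent signs. By Hölder's inequality, it implies $\|f\|_1\ge\|f\|_2/9$. Thus, if $u$ is $\sqrt k$ times any block of $\theta$,

$$
F^0(\theta)\ge\frac1{18k}\Big((1-|u|^2)^2+2\sum_{i\ne l}u_i^2u_l^2\Big)^{1/2}. \tag{5}
$$

If $u_i^2=1/2$ and $|u|^2=1/2+r$, the bracket is at least $(1/2-r)^2+2r\ge1/4$. Hence $F^0\ge1/(36k)$ on each wall $\{\theta_i=\pm1/\sqrt{2k}\}$.

On the other hand, $F^0$ vanishes at the $(2d/k)^k$ unit vectors having one entry $\pm k^{-1/2}$ in each block. These lie in different cells cut out by the walls. For small $c_0$, a minimizer of $F$ on such a cell lies more than $1/(72k)$ below all values on the walls. It is therefore the floor of a $\Delta$-valley inside that cell.

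*(b)* Let $k=1$, and let $\theta$ be any floor of the valley just found in the cell of $e_i$. Then $F^0(\theta)\le4\sqrt s$, so (5) gives $1-\theta_i^2\le1-\sum_l\theta_l^4\le Cs$. For small $c_0$,

$$
\mathbb P(\operatorname{sign}\langle\theta,X\rangle\ne\xi_i)\le\mathbb E(\langle\theta,X\rangle-\xi_i)^2\le Cs\le1/8 .
$$

Under hypothesis $i$, let $y$ be $\xi_i=\operatorname{sign}X_i$, flipped independently with probability $(1-r)/2$, where $r=c\min\{1,\sqrt{\log d/m}\}$. A classifier $h$ then has risk $(1-r)/2+r\,\mathbb P(h(X)\ne\xi_i)$. At most one index $i$ satisfies $\mathbb P(h(X)\ne\xi_i)<1/4$.

The sample distributions have pairwise KL divergence at most $Cmr^2\le\frac14\log d$. By Fano's inequality, for some $i$ the learner's output has $\mathbb P(h(X)\ne\xi_i)\ge1/4$ with probability at least $1/2$. Its excess risk is then at least $r/8$.

*(c)* We use an expander code (Sipser & Spielman, 1996). Take $d$ variables and $3d/4$ checks, with four variables in each check and three checks on each variable. For some absolute $\kappa>0$ and all large $d$, the standard random construction gives such a system in which every set $S$ of at most $\kappa d$ variables meets at least $7|S|/4$ checks. At least $|S|/2$ checks then meet $S$ exactly once.

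Call $z\in\{\pm1\}^d$ a codeword if its product over every check is $1$. There are at least $2^{d/4}$ codewords, at mutual Hamming distance greater than $\kappa d$.

With probability $1/2$, let $X=\pm\sqrt d\,e_i$, with uniform sign and index. Otherwise let $X=\frac{\sqrt d}2\sum_{i\in Q}\epsilon_ie_i$, where $Q$ is a uniform check and the signs are uniform subject to having product $-1$. Then $X$ is centered with identity covariance. For $z\in\{\pm1\}^d$, the value $F(z/\sqrt d)$ is $3/8$ times the fraction of violated checks. In particular, $F$ vanishes at normalized codewords.

For $\theta\in\Theta$, put $\bar\theta=\operatorname{sign}(\theta)/\sqrt d$, with $\operatorname{sign}0=1$. The first half of the mixture gives

$$
F(\theta)\ge\frac1{4d}\sum_i|1-d\theta_i^2|\ge\frac14|\theta-\bar\theta|^2 .
$$

Suppose $\theta$ is at distance exactly $\sqrt\kappa$ from a normalized codeword, and $F(\theta)\le\kappa/16$. Then $\bar\theta$ differs from that codeword in between $\kappa d/16$ and $\kappa d$ coordinates, so $F(\bar\theta)\ge c\kappa$. As $F$ is $2$-Lipschitz, $F(\theta)\ge c\kappa-4\sqrt{F(\theta)}$.

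Hence $F\ge c\kappa^2$ at distance $\sqrt\kappa$ from every normalized codeword. Each of these is therefore the floor of its own valley of constant depth. ∎

## C Auxiliary lemmas

**Auxiliary Lemma 1 (Reweighting).** *Let $\mathcal T\subset\Theta$ be finite and $\rho\in(0,1]$. There is a probability measure $p$ on $\mathcal T$ with*

$$
\max_\theta p(\theta)\le(e^2d)^{1/\rho}/|\mathcal T|
$$

*under which $v=\theta-\mathbb E_p\theta$ is normalized and $\rho$-regular.*

*Proof.* Normalization holds for every $p$. Let $A_p$ be the covariance of $p$, and let $f(a)=2a-a\log a$. This function is concave, and $f'(a)=1-\log a\ge1$ on $(0,1]$. Choose $p$ to minimize the continuous functional

$$
\mathcal J(p)=\sum_\theta p(\theta)\log p(\theta)+\rho^{-1}\operatorname{tr}f(A_p).
$$

Always $\operatorname{tr}f(A_p)\le d\,f(1/d)=2+\log d$. Comparison with the uniform measure gives

$$
\mathcal J(p)\le-\log|\mathcal T|+\rho^{-1}(2+\log d). \tag{6}
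$$

If $p$ is a point mass, then $\mathcal J(p)=0$, and (6) proves the lemma. Otherwise work on the range of $A=A_p$, where $A$ is positive definite.

For real $h$ with $\mathbb Eh=0$, the measure $(1+sh)p$ is feasible for small $|s|$. Its covariance is $A+sM-s^2bb^\top$, where $M=\mathbb E[hvv^\top]$ and $b=\mathbb E[hv]$.

The first-order condition says that $\log p(\theta)+\rho^{-1}v^\top f'(A)v$ is constant on the support of $p$. Averaging and using $af'(a)\le f(a)$ shows that this constant is at most $\mathcal J(p)$. Since $f'(A)\succeq0$, we get $\log p(\theta)\le\mathcal J(p)$. With (6), this bounds $\max p$.

By the Daleckii–Krein formula for the second derivative of a trace function, the second-order condition is

$$
\rho\,\mathbb Eh^2\ \ge\ 2b^\top f'(A)b+\sum_{j,l}\frac{\log a_j-\log a_l}{a_j-a_l}M_{jl}^2\ \ge\ 2\Big(|b|^2+\sum_{j,l}\frac{M_{jl}^2}{a_j+a_l}\Big).
$$

The quotient is read as $1/a_j$ when $a_j=a_l$. The last step holds because the logarithmic mean is at most the arithmetic mean.

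Now let $q(v)=\langle\ell,v\rangle+v^\top Bv$ with $B$ symmetric, and take $h=q-\mathbb Eq$. By Cauchy–Schwarz,

$$
\mathbb Eh^2=\langle\ell,b\rangle+\operatorname{tr}(BM)\le\big(|\ell|^2+2\operatorname{tr}(AB^2)\big)^{1/2}\big(\rho\,\mathbb Eh^2/2\big)^{1/2}.
$$

Since $\mathbb E|\nabla q|^2=|\ell|^2+4\operatorname{tr}(AB^2)$, regularity follows. ∎

**Auxiliary Lemma 2 (Forms chosen with little information).** *Let $X\in\mathcal{SG}(K)$, and suppose $\mathrm{KL}(P_{X,Y}\,\|\,P_X\otimes Q)\le\mathcal I$ for some law $Q$. Let the real vector $b$ and the real symmetric matrix $B$ be bounded functions of $Y$. For every $\lambda>0$,*

$$
\mathbb E|\langle b,X\rangle|\le\lambda K^2\mathbb E|b|^2+\frac{\mathcal I+1}\lambda,
$$

$$
\mathbb E|X^\top BX|\le\lambda K^2\mathbb E|BX|^2+2K^2\mathbb E\|B\|_*+\frac{\mathcal I+1}\lambda .
$$

*Proof.* For fixed $b$, we have $\mathbb E\exp(\lambda|\langle b,X\rangle|-\lambda^2K^2|b|^2)\le2$.

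For fixed $B$, define $D=\min\{\lambda|B|,1/(4K^2)\}$ by functional calculus. Then $\pm\lambda B-\lambda^2K^2B^2\preceq D$. With $g$ an independent standard Gaussian vector,

$$
\mathbb Ee^{X^\top DX}=\mathbb Ee^{\langle\sqrt{2D}\,g,X\rangle}\le\det(I-2K^2D)^{-1/2}\le e^{2K^2\operatorname{tr}D}.
$$

Therefore $\mathbb E\exp(\lambda|X^\top BX|-\lambda^2K^2|BX|^2-2\lambda K^2\|B\|_*)\le2$.

Both exponential bounds hold under $P_X\otimes Q$. Apply the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$ and divide by $\lambda$. ∎

**Auxiliary Lemma 3 (Central limit theorem, sub-Gaussian case).** *Let $v$ be normalized and $\rho$-regular, with $\rho<1$. If $X\in\mathcal{SG}(K)$ and $K\ge1$, then*

$$
\mathbb E\big|\varphi_v(X)-e^{-X^\top AX/2}\big|\le CK^3\log^{-1/6}(1/\rho).
$$

*Proof.* Take $v$ independent of $X$, and write $\rho=e^{-10t^2}$. We may assume $t\ge1$, since otherwise the bound is trivial. Put $\vartheta=t^{-2/3}$, so that $\vartheta\ge\rho$. Work in the eigenbasis of the range of $A$.

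*Step 1: Lindeberg expansion.* Split the decreasing eigenvalues into at most $2/\vartheta$ consecutive groups, each with sum at most $2\vartheta$. Let $\Pi_k$ project onto the $k$-th group, and set

$$
\xi_k=\langle v,\Pi_kX\rangle,\qquad s_k=\mathbb E_v\xi_k^2,\qquad c_k=e^{i(\xi_1+\dots+\xi_{k-1})}.
$$

Then $\sum_ks_k=X^\top AX$. Telescoping and Taylor's formula give

$$
\big|\varphi_v(X)-e^{-X^\top AX/2}\big|\le\sum_k\big|\mathbb E_vc_{k+1}-e^{-s_k/2}\mathbb E_vc_k\big|\le\sum_k\big(T_k+C\,\mathbb E_v|\xi_k|^3\big),
$$

where

$$
T_k=|\mathbb E_v[c_k\xi_k]|+|\mathbb E_v[c_k(\xi_k^2-s_k)]| .
$$

Regularity gives $\mathbb E|\Pi_kv|^4\le4\vartheta^2+8\rho\vartheta\le12\vartheta^2$. So $\mathbb E|\xi_k|^3\le CK^3\vartheta^{3/2}$, and the cubic terms contribute at most $CK^3\sqrt\vartheta$.

It remains to prove

$$
\mathbb ET_k\le CK^3/t . \tag{7}
$$

The total is then at most $CK^3(\sqrt\vartheta+1/(\vartheta t))\le CK^3t^{-1/3}$, as claimed.

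*Step 2: a noisy version of the earlier coordinates.* Fix $k$ and write $\Pi=\Pi_k$. Let $a$ be the largest eigenvalue in group $k$, and let $S$ index the earlier groups. Thus $a_l\ge a$ for $l\in S$. With independent standard Gaussians $g_l$, define

$$
Y_l=X_l+t\sqrt{a/a_l}\,g_l\quad(l\in S),\qquad
\tilde c(v)=\exp\Big(i\sum_{l\in S}v_lY_l+\frac{t^2a}2\sum_{l\in S}\frac{v_l^2}{a_l}\Big).
$$

Then $\mathbb E_g\tilde c=c_k$ and $|\tilde c|\le H:=e^{2t^2}$. If $Q$ is the law of the added noise,

$$
\mathrm{KL}(P_{X,Y}\,\|\,P_X\otimes Q)=\sum_{l\in S}\frac{a_l\mathbb EX_l^2}{2t^2a}\le\frac{K^2}{t^2a}=:\mathcal I .
$$

Here $\mathcal I\ge1$, because $a\le\rho$. Define the following complex-valued functions of $Y$:

$$
b=\mathbb E_v[\tilde c\,\Pi v],\qquad B=\Pi M(\tilde c)\Pi .
$$

By Jensen's inequality, $\mathbb ET_k\le\mathbb E|b^\top X|+\mathbb E|X^\top BX|$.

*Step 3: bounds on $b$ and $B$.* Fix $X$ and a function $f(v)$ that does not depend on $g$. The Gaussian Poincaré inequality and (1) give

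$$
\begin{aligned}
\mathbb E_g\big|\mathbb E_v[\tilde cf\,\Pi v]\big|^2
&\le\big|\mathbb E_v[c_kf\,\Pi v]\big|^2+t^2a\,\mathbb E_g\sum_{j\in\text{group }k}\ \sum_{l\in S}\frac{|M_{jl}(\tilde cf)|^2}{a_l}\\
&\le a(1+4t^2\rho H^2)\,\mathbb E_v|f|^2\\
&\le2a\,\mathbb E_v|f|^2 .
\end{aligned} \tag{8}
$$

We used that $A_{jl}=0$ and $1/a_l\le2/(a_j+a_l)$ for these pairs. Similarly, the first part of (1) gives $\mathbb E_g|\mathbb E_v\tilde c|^2\le1+t^2aH^2\le2$.

Taking $f=1$ in (8) yields $\mathbb E|b|^2\le2a$. Next,

$$
BX=\mathbb E_v[\tilde c\,\xi_k\Pi v]-(\mathbb E_v\tilde c)\,\Pi AX,\qquad |\Pi AX|^2\le as_k .
$$

Taking $f=\xi_k$ in (8) therefore gives $\mathbb E|BX|^2\le8a\,\mathbb Es_k\le8aK^2$.

Finally, for symmetric $W$ of operator norm at most $1$, regularity gives

$$
|\operatorname{tr}(WB)|\le H\sqrt{\operatorname{Var}(v^\top\Pi W\Pi v)}\le2H\sqrt\rho\le1/t .
$$

So the real and imaginary parts of $B$ have nuclear norm at most $1/t$.

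Apply Auxiliary Lemma 2 to the real and imaginary parts of $b$ and $B$, with $\lambda=1/(Kta)$. Every term is at most $CK^3/t$, which proves (7). ∎

**Auxiliary Lemma 4 (Isotropic Poincaré vectors).** *Let $v$ be $\rho$-regular. Let $Y$ be centered, with identity covariance and Poincaré constant at most $\kappa$. Then*

$$
\mathbb E_v\big|\varphi_Y(v)-e^{-|v|^2/2}\big|\le3\kappa\sqrt\rho\,\operatorname{tr}A .
$$

*Proof.* For a smooth complex function $f$, apply the Poincaré inequality to $f(y)-y^\top\mathbb E\nabla f(Y)$, and then to its gradient. With Cauchy–Schwarz, this gives

$$
\big|\mathbb E[Y_jf(Y)-\partial_jf(Y)]\big|\le\kappa\big(\mathbb E\|\nabla^2f(Y)\|_F^2\big)^{1/2}. \tag{9}
$$

Choose $c_0(v)$ of modulus one so that $c_0(v)(\varphi_Y(v)-e^{-|v|^2/2})\ge0$. For $t\ge0$, set

$$
v_t=e^{-tA}v,\qquad c_t=c_0\,e^{-(|v|^2-|v_t|^2)/2},\qquad \Phi(t)=\mathbb E_v[c_t\varphi_Y(v_t)].
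$$

Then $|c_t|\le1$ and $v_t\to0$, so the quantity to be bounded is $\Phi(0)-\Phi(\infty)$. With $h_j=c_tv_je^{i\langle v_t,y\rangle}$ and $f_j(y)=\mathbb E_vh_j$, differentiation gives

$$
\Phi'(t)=-i\sum_ja_je^{-ta_j}\,\mathbb E[Y_jf_j(Y)-\partial_jf_j(Y)],
$$

$$
-\nabla^2f_j=e^{-tA}M(h_j)e^{-tA}+f_j\,Ae^{-2tA}.
$$

By (1), together with $\mathbb E|h_j|^2\le a_j$ and $xe^{-2tx}\le1/(2t)$, the first matrix on the right has Frobenius norm at most $\sqrt{\rho a_j/t}$. Also by (1), $\sum_j|f_j|^2/a_j\le1$. Hence (9) and Cauchy–Schwarz yield

$$
\frac{|\Phi'(t)|}{\kappa}\le\sqrt{\frac\rho t}\sum_ja_j^{3/2}e^{-ta_j}+\|Ae^{-2tA}\|_F\Big(\sum_ja_j^3e^{-2ta_j}\Big)^{1/2}.
$$

Since $a_j\le\rho$, the last term is at most $\sqrt\rho\sum_ja_j^2e^{-2ta_j}$. Integrating over $t>0$ gives the bound $(\sqrt\pi+\frac12)\kappa\sqrt\rho\operatorname{tr}A$. ∎

**Auxiliary Lemma 5 (Central limit theorem, Poincaré mixtures).** *Let $v$ be normalized and $\rho$-regular. If $X\in\mathcal{PM}(K)$ and $K\ge1$, then*

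$$
\mathbb E\big|\varphi_v(X)-e^{-X^\top AX/2}\big|\le CK^5\sqrt\rho .
$$

*Proof.* Condition on the latent variable, and write $X=\mu+Z$, where $Z$ is centered with covariance $\Sigma\preceq K^2I$.

The function $h(x)=\varphi_v(x)-e^{-x^\top Ax/2}$ is a difference of characteristic functions of two centered vectors with covariance $A$. It is therefore $2\sqrt\rho$-Lipschitz, and the Poincaré inequality gives

$$
\mathbb E|h(X)|\le C(|\mu|+K)\sqrt\rho+|\mathbb Eh(Z)| .
$$

Let $S=\Sigma+I$ and $\kappa=K^2+1$, and let $g$ be an independent standard Gaussian vector. Poincaré constants are subadditive under independent sums and do not increase under contractions. So $Y=S^{-1/2}(Z+g)$ has identity covariance and Poincaré constant at most $\kappa$.

The vector $\tilde v=S^{1/2}v$ is $\kappa\rho$-regular, and its covariance has trace at most $\kappa$. Moreover,

$$
\varphi_Z(v)-e^{-v^\top\Sigma v/2}=e^{|v|^2/2}\big(\varphi_Y(\tilde v)-e^{-|\tilde v|^2/2}\big).
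$$

Since $|v|\le2$ and $\mathbb E\varphi_v(Z)=\mathbb E\varphi_Z(v)$, Auxiliary Lemma 4 gives

$$
\big|\mathbb E\varphi_v(Z)-\mathbb Ee^{-v^\top\Sigma v/2}\big|\le3e^2\kappa^{5/2}\sqrt\rho .
$$

Both $v^\top\Sigma v$ and $Z^\top AZ$ have mean $\operatorname{tr}(A\Sigma)$. Both have variance at most $4K^4\rho$, by regularity of $v$ and by the Poincaré inequality for $Z$, respectively. Thus $\mathbb Ee^{-v^\top\Sigma v/2}$ and $\mathbb Ee^{-Z^\top AZ/2}$ differ by at most $2K^2\sqrt\rho$.

It follows that $|\mathbb Eh(Z)|\le CK^5\sqrt\rho$. Averaging over the latent variable and using $\mathbb E|\mu|\le K$ completes the proof. ∎
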